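# A short proof of the optimal rates for the smoothing stochastic extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousefian, Nedić and Shanbhag studied a randomly smoothed extragradient method for monotone stochastic variational inequalities. They showed that averaging with weights $\gamma_t^r$, where $\gamma_t$ is the stepsize and $r<1$, gives an expected gap of order $1/\sqrt k$. We prove this by treating each iteration as one ordinary projection step whose direction is sampled at a nearby point. The proof needs no smoothed mapping, no Lipschitz estimate, no extragradient cancellation and no auxiliary sequence. It removes the condition linking the stepsize to the smoothing parameter and improves the constant, in which a misprinted exponent must first be corrected. The same one-step inequality gives their second theorem, on almost-sure convergence and the $O(1/k)$ mean-squared rate under weak sharpness.

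## I. Introduction

Variational inequalities (VIs) express the optimality and equilibrium conditions of convex programs and games. In the stochastic setting, a mapping $F(x)=\mathsf E[\Phi(x,\xi)]$ is accessible through samples, and one looks for a point $x^*$ in a convex set $X\subset\mathbb R^n$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in X. \tag{1}$$

For monotone $F$, Juditsky, Nemirovski and Tauvel [2] obtained the rate $O(1/\sqrt k)$ for the stochastic mirror-prox method with a fixed horizon. Building on the averaging weights of Nedić and Lee [3], Yousefian, Nedić and Shanbhag [1] obtained this rate for a smoothed extragradient method with diminishing stepsizes and a bounded mapping. They treated mirror-prox versions in [4].

The proof in [1] has three main ingredients. The first is a Lipschitz estimate for a smoothed version of $F$. The second is the extragradient cancellation, in which the optimality conditions of the two projections produce negative squares that absorb the difference of the two samples. The third is the auxiliary projected sequence of [2], which controls the noise inside the supremum defining the gap.

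Later analyses of related methods avoid some of these ingredients. Chakraborty and Nedić [5] treat Popov's method without smoothing, but use the other two. Yoon and Loizou [6, Proposition 2.11] bound the noise by orthogonality, for equal weights and Lipschitz samples. They keep the cancellation, as does the analysis of adaptive stepsizes in [7]. The proof below uses none of the three. Its main points are as follows.

(1) *Moving the point instead of the mapping:* Let $p_t$ be the point at which the second sample is taken. We apply monotonicity at $p_t$ and then replace $F(p_t)^T(p_t-y)$ by $F(p_t)^T(x_t-y)$. Since $F$ is bounded, this costs a constant times $\|p_t-x_t\|$. The difference $F(p_t)-F(x_t)$ is never estimated. The closest earlier argument we know is [4, Lemma 4], which also reads the update as a single projection step but bounds that difference by Lipschitz continuity; see also [8]. Paying for a displaced evaluation point is a familiar device from incremental subgradient methods [9] and perturbed iterate analysis [10].

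(2) *Treating all weights at once:* What remains is the standard projected stochastic gradient estimate [11], summed by parts as in [3], with the noise bounded by orthogonality as in [6]. The squared weights are controlled by two quantities already present in the bound, so the noise requires no further sum to be evaluated.

(3) *One inequality for both theorems:* The same one-step inequality, taken at $y=x^*$, gives the result of [1] under weak sharpness with its stated constant.

Section II proves the main theorem, on weighted averages. Section III treats the recursive stepsize rule, and Section IV comments on the scope of the argument.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for the Euclidean projection onto $X$. We use only that $\Pi_X$ maps into $X$, fixes the points of $X$, and is nonexpansive. The symbol $\mathsf E_t$ denotes expectation conditional on $x_0$ and all samples drawn before iteration $t$.

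## II. Extragradient Method with Weighted Averaging

Given deterministic sequences $\gamma_t>0$ and $0<\epsilon_t\le\epsilon$, and a possibly random $x_0\in X$, the method of [1] is
$$
\begin{aligned}
y_{t+1}&=\Pi_X[x_t-\gamma_t\Phi(x_t+z_t',\xi_t')],\\
x_{t+1}&=\Pi_X[x_t-\gamma_t\Phi(y_{t+1}+z_t,\xi_t)].
\end{aligned}\tag{2}
$$
Here $\xi_t,\xi_t'$ are copies of $\xi$, and $z_t,z_t'$ are uniform on $[-\epsilon_t/2,\epsilon_t/2]^n$. Put $X^\epsilon=X+[-\epsilon/2,\epsilon/2]^n$. The following assumptions, taken from [1], are in force throughout.

**Assumption 1.**

(a) $X$ is closed and convex, and $\|x\|\le M$ on $X$.

(b) $F$ is monotone on $X^\epsilon$, and $\|F(x)\|\le C$ there.

(c) Problem (1) has a solution.

(d) The point $x_0$ and all the variables $z_t,z_t',\xi_t,\xi_t'$ are mutually independent.

**Assumption 2.** For every $x\in X^\epsilon$, we have $\mathsf E[\Phi(x,\xi)]=F(x)$ and $\mathsf E\|\Phi(x,\xi)-F(x)\|^2\le\nu^2$.

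Set $\sigma^2=C^2+\nu^2$ and
$$p_t=y_{t+1}+z_t,\qquad g_t=\Phi(p_t,\xi_t),\qquad w_t=g_t-F(p_t),\qquad \delta_t=C\|p_t-x_t\|.$$
Each sample is independent of the past and of the point at which it is evaluated. Conditioning on these first gives
$$\mathsf E_t[w_t]=0,\quad \mathsf E_t\|w_t\|^2\le\nu^2,\quad \mathsf E_t\|g_t\|^2\le\sigma^2,\quad \mathsf E_t\|\Phi(x_t+z_t',\xi_t')\|^2\le\sigma^2. \tag{3}$$

**Lemma 1 (One-step inequality).** *For all $t\ge0$ and $y\in X$,*
$$F(y)^T(p_t-y)\le\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\gamma_t}+\frac{\gamma_t}{2}\|g_t\|^2+w_t^T(y-x_t)+\delta_t, \tag{4}$$
*and*
$$\mathsf E_t[\delta_t]\le\sigma^2\gamma_t+\tfrac12\sqrt n\,C\epsilon_t. \tag{5}$$

*Proof.* By monotonicity and the bound $\|F(p_t)\|\le C$,
$$F(y)^T(p_t-y)\le F(p_t)^T(p_t-y)\le F(p_t)^T(x_t-y)+\delta_t=(g_t-w_t)^T(x_t-y)+\delta_t.$$
By nonexpansiveness,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma_tg_t^T(x_t-y)+\gamma_t^2\|g_t\|^2.$$
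Together these give (4). Nonexpansiveness also gives
$$\|p_t-x_t\|\le\gamma_t\|\Phi(x_t+z_t',\xi_t')\|+\|z_t\|.$$
Now (5) follows from (3), $C\le\sigma$ and $\|z_t\|\le\sqrt n\,\epsilon_t/2$. ∎

**Definition 1 (Gap function).** For $x\in\mathbb R^n$, let $G(x)=\sup_{y\in X}F(y)^T(x-y)$.

In the rest of this section, $k\ge1$ is fixed and sums over $t$ run from $0$ to $k-1$.

**Proposition 1 (Expected gap of a weighted average).** *Let $\lambda_0,\dots,\lambda_{k-1}>0$ be deterministic weights with sum $1$, such that $a_t=\lambda_t/\gamma_t$ is monotone in $t$. Put $A=\max_t a_t$ and $B=\sum_t\lambda_t\gamma_t$. Then*
$$\mathsf E\Big[G\Big(\sum_t\lambda_tp_t\Big)\Big]\le\frac52M^2A+2\sigma^2B+\frac{\sqrt n\,C}{2}\sum_t\lambda_t\epsilon_t. \tag{6}$$

*Proof.* For $y\in X$, the numbers $d_t=\|x_t-y\|^2$ lie in $[0,4M^2]$. Since $a_t$ is monotone,
$$\sum_ta_t(d_t-d_{t+1})\le a_0d_0+\sum_{t=1}^{k-1}(a_t-a_{t-1})d_t\le4M^2A.$$
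Multiply (4) by $\lambda_t$, sum, and take the supremum over $y\in X$:
$$G\Big(\sum_t\lambda_tp_t\Big)\le2M^2A+M\Big\|\sum_t\lambda_tw_t\Big\|+\sum_t\lambda_t\Big(\frac{\gamma_t}2\|g_t\|^2-w_t^Tx_t+\delta_t\Big).$$
By (3) and (5), the last sum has expectation at most $\frac32\sigma^2B+\frac12\sqrt n\,C\sum_t\lambda_t\epsilon_t$.

The $w_t$ are martingale differences, hence orthogonal in $L^2$. Also $\sum_t\lambda_t^2=\sum_ta_t\lambda_t\gamma_t\le AB$. Therefore
$$M\,\mathsf E\Big\|\sum_t\lambda_tw_t\Big\|\le M\nu\sqrt{AB}\le\tfrac12M^2A+\tfrac12\sigma^2B.$$
Adding these bounds gives (6). ∎

**Theorem 1 (Optimal rate for the weighted averages).** *Let $\gamma_t=\gamma_0/\sqrt{t+1}$ and $\epsilon_t=\epsilon_0/\sqrt{t+1}$, with $\gamma_0>0$ and $0<\epsilon_0\le\epsilon$. For $r<1$, define*
$$\bar y_k(r)=\frac{\sum_{t=0}^{k-1}\gamma_t^r(y_{t+1}+z_t)}{\sum_{t=0}^{k-1}\gamma_t^r}.$$
*Then $\mathsf E[G(\bar y_k(r))]\le\hat\theta_r/\sqrt k$ for all $k\ge1$, where*
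$$\hat\theta_r=\frac52(2-r)\gamma_0^{-1}M^2+\frac{2-r}{1-r}\Big(\sqrt n\,C\epsilon_0+4\gamma_0(\nu^2+C^2)\Big).$$

*Proof.* Apply Proposition 1 with $\lambda_t=(t+1)^{-r/2}/W$, where $W=\sum_{j=1}^kj^{-r/2}$. Since $r<1$, the ratio $a_t$ is increasing, and $A=k^{(1-r)/2}/(\gamma_0W)$.

If $0\le r<1$, then $W\ge k^{1-r/2}$, so
$$A\le\frac1{\gamma_0\sqrt k},\qquad B\le\frac{\gamma_0}{W}\int_0^ks^{-(1+r)/2}\,ds\le\frac{2\gamma_0}{(1-r)\sqrt k}.$$

If $r<0$, then $W\ge\int_0^ks^{-r/2}\,ds=2k^{1-r/2}/(2-r)$. Moreover, $\lambda_t$ increases while $\gamma_t$ decreases, so Chebyshev's sum inequality applies to $B$. Hence
$$A\le\frac{2-r}{2\gamma_0\sqrt k},\qquad B\le\frac1k\sum_t\gamma_t\le\frac{2\gamma_0}{\sqrt k}.$$

In both cases $A\le\frac{2-r}{\gamma_0\sqrt k}$ and $B\le\frac{2-r}{1-r}\cdot\frac{2\gamma_0}{\sqrt k}$. Substitute these into (6), using $\sum_t\lambda_t\epsilon_t=(\epsilon_0/\gamma_0)B$. ∎

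**Remark 1 (Comparison with the printed statement).** Theorem 1 of [1] assumes in addition that $\gamma_0\le\epsilon_0/(\sqrt{5n}\,C)$. Its constant is printed as
$$\theta_r=4(2-r)\gamma_0^{-r}M^2+\frac{2-r}{1-r}\Big(\sqrt n\,C\epsilon_0+\gamma_0(5.5\nu^2+5C^2)\Big).$$
The factor $\gamma_0^{-r}$ should be $\gamma_0^{-1}$, since it arises there from dividing $\gamma_k^{r-1}$ by a sum of the $\gamma_t^r$. With this correction, $\hat\theta_r\le\theta_r$ term by term. For $\gamma_0\ge1$, this holds even without the correction.

In general the correction is necessary. Take $n=1$, $X=[-1,1]$, $\Phi\equiv1$, $M=C=\nu=1$ and $x_0=1$, with
$$r=0,\qquad k=100,\qquad\gamma_0=1/20,\qquad\epsilon_0=3/20.$$
Then $G(x)=x+1$, and $y_{t+1}\ge1-2\gamma_0\sqrt k=0$ for $t<k$. Thus $\mathsf E[G(\bar y_k(0))]\ge1$, whereas the printed bound is $0.935$.

Finally, the definition of the average in [1] prints the last perturbation in every summand, while the proof there uses $z_t$, as we do. The rate also holds under the literal reading. Indeed, $G$ is $C$-Lipschitz and the two averages differ in norm by at most $\sqrt n\sum_t\lambda_t\epsilon_t$, so it suffices to triple the $\epsilon_0$ term of $\hat\theta_r$.

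## III. Recursive Stepsizes under Weak Sharpness

**Definition 2 (Weak sharpness).** Problem (1), with solution set $X^*$, is weakly sharp with parameter $\alpha>0$ if $F(x^*)^T(x-x^*)\ge\alpha\operatorname{dist}(x,X^*)$ for all $x\in X$ and $x^*\in X^*$.

As in [1, Theorem 2], we now assume weak sharpness and strict monotonicity of $F$ on $X$. Any two solutions $x,x'$ satisfy $(F(x)-F(x'))^T(x-x')\le0$, so the solution $x^*$ is unique. We leave aside the trivial case $X=\{x^*\}$. Weak sharpness then forces $\alpha\le\|F(x^*)\|\le C$.

For any $\beta>0$ and $q\ge5\sigma^2+2\beta\sqrt n\,C$, consider the rule
$$
\begin{aligned}
\gamma_0&=\frac{2\alpha M}{q},&\qquad\gamma_{t+1}&=\gamma_t\Big(1-\frac{\alpha\gamma_t}{2M}\Big),\\
\epsilon_0&=\frac{2\alpha\beta M}{q},&\epsilon_{t+1}&=\epsilon_t\Big(1-\frac{\alpha\epsilon_t}{2\beta M}\Big).
\end{aligned}\tag{7}
$$
This includes the rule of [1], which places a lower bound on $\beta$ and takes $q=5\sigma^2+2\beta\sqrt n\,C+\alpha(1+2\sigma^2+2\beta\sqrt n\,C)$.

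**Lemma 2 (Recursion for the squared error).** *Let $v_t=\|x_t-x^*\|^2$. Then*
$$\mathsf E_t[v_{t+1}]\le\Big(1-\frac{\alpha\gamma_t}{M}\Big)v_t+5\sigma^2\gamma_t^2+2\sqrt n\,C\gamma_t\epsilon_t.$$

*Proof.* Weak sharpness at $x_t\in X$ and the bound $\|x_t-x^*\|\le2M$ give
$$F(x^*)^T(p_t-x^*)\ge\alpha\|x_t-x^*\|-\delta_t\ge\frac{\alpha}{2M}v_t-\delta_t.$$
Insert this into (4) with $y=x^*$, multiply by $2\gamma_t$, and use (3):
$$\mathsf E_t[v_{t+1}]\le\Big(1-\frac{\alpha\gamma_t}{M}\Big)v_t+\sigma^2\gamma_t^2+4\gamma_t\mathsf E_t[\delta_t].$$
The claim follows from (5). ∎

The induction in the next proof is that of [1]. The supermartingale step is the usual device behind the Robbins–Siegmund theorem [12].

**Theorem 2 (Optimal rate for the iterates).** *Under the assumptions of this section and the rule (7), $x_t\to x^*$ almost surely, and*
$$\mathsf E\|x_t-x^*\|^2\le\frac{4qM^2}{\alpha^2}\cdot\frac1t\qquad\text{for all }t\ge1.$$

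*Proof.* Both $\alpha\gamma_t/(2M)$ and $\alpha\epsilon_t/(2\beta M)$ equal the sequence defined by
$$s_0=\alpha^2/q\le1/5,\qquad s_{t+1}=s_t(1-s_t).$$
Hence $\epsilon_t=\beta\gamma_t$ and $0<s_t\le1/5$. Since $1/s_{t+1}=1/s_t+1/(1-s_t)\ge1/s_t+1$, we also have $s_t\le1/t$ for $t\ge1$.

With $K=4qM^2/\alpha^2$, Lemma 2 yields
$$\mathsf E_t[v_{t+1}]\le(1-2s_t)v_t+Ks_t^2. \tag{8}$$
We have $v_0\le4M^2=Ks_0$ and $(1-2s_t)Ks_t+Ks_t^2=Ks_{t+1}$. As $1-2s_t\ge0$, induction gives $\mathsf E[v_t]\le Ks_t$, which proves the rate.

By (8) and $s_t^2+s_{t+1}=s_t$, the sequence $v_t+Ks_t$ is a nonnegative supermartingale, so it converges almost surely. Its mean is at most $2K/t$, so the limit is zero by Fatou's lemma. Thus $v_t\to0$ almost surely. ∎

## IV. Concluding Remarks

Both theorems of [1] follow from Lemma 1. The extrapolation step and the random perturbations enter only through the displacement bound (5). The proofs therefore apply unchanged to any rule that chooses $p_t\in X^\epsilon$ before $\xi_t$ is drawn and satisfies (5), including the unsmoothed extragradient method. The extragradient cancellation serves to obtain the faster $O(L/k)$ term for $L$-Lipschitz mappings in [2]. The present argument does not recover that term, and neither theorem of [1] asserts it.
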